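# Kernel Invariance in Trained MLPs from Two Transpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training destroys the independence of the weights in an MLP but leaves them exchangeable. Tsuchida, Roosta and Gallagher deduced that, on suitable inputs, the layer-wise ReLU kernel remains asymptotically a multiple of the arc-cosine kernel. Their proof rests on de Finetti's theorem and a central limit theorem. We give a self-contained proof that uses neither. Its probabilistic content is two transpositions of weights and one Taylor expansion. The same proof covers rows of finite length whose distribution changes with the width of the network.

## 1 Introduction

The kernel of a randomly initialized ReLU layer is insensitive to the distribution of its weights. Cho and Saul (2009) computed it for Gaussian weights. Tsuchida et al. (2018a) obtained the same formula for rotationally invariant weights and, in the limit of many inputs, for centered IID weights.

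Tsuchida et al. (2018b) carried this invariance over to trained networks. They observed that the rows of the hidden weight matrices stay exchangeable during training. Their main result is that the kernel is then *unchanged up to scale*, in the limit, on inputs whose coordinates are small and sum to zero. To prove it, they represent a row as a mixture of IID sequences, apply a central limit theorem (CLT) to each component, and pass the limit through the mixture.

We show that no limiting distribution has to be found. Up to a small error, a product of two ReLUs on the plane equals $\kappa|\mathbf u|^2+\mathbf u\cdot V(\mathbf u)$, where $\kappa$ is a constant and $V$ is a divergence-free vector field. The expectation of the first term is the arc-cosine kernel. Two transpositions show that the expectation of the second tends to zero. This proves the result under weaker hypotheses, and it also yields the accompanying bound for inputs with non-zero sums.

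## 2 Background

### 2.1 Notation

An MLP has layers $0,\dots,L$ of widths $n^{(0)},\dots,n^{(L)}$ and activation $\sigma(s)=\max(s,0)$. After $t$ optimizer iterations, the weights entering layer $l$ form the $n^{(l)}\times n^{(l-1)}$ matrix ${}_t\overline{\mathbf W}^{(l)}$.

We write $|\cdot|$ for the Euclidean norm or the operator norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The sum of the coordinates of a vector $\mathbf a$ is $L_{\mathbf a}$. Limits are taken as the row length $m$ tends to infinity, possibly along a subsequence. Dependence on $m$ is left implicit.

### 2.2 Exchangeability

A random vector $\mathbf W=(W_1,\dots,W_m)$ is *exchangeable* if permuting its coordinates does not change its law. An infinite sequence is exchangeable if all its initial segments are. A random matrix is *row and column exchangeable* (RCE) if permuting its rows and its columns does not change its law.

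For a square-integrable exchangeable vector, put

$$c=\mathbb E[W_1W_2],\qquad v=\mathbb E[W_1^2]-c=\tfrac12\mathbb E[(W_1-W_2)^2].$$

Expanding the square gives, for deterministic $\mathbf a$,

$$\mathbb E[(\mathbf W\cdot\mathbf a)^2]=v|\mathbf a|^2+cL_{\mathbf a}^2. \tag{1}$$

### 2.3 Layer-wise kernels

Let $\mathbf W$ be the first row of a weight matrix. For deterministic unit vectors $\mathbf x,\mathbf y$ at angle $\theta\in[0,\pi]$, the *layer-wise kernel* is

$$k(\mathbf x,\mathbf y)=\mathbb E\big[\sigma(\mathbf W\cdot\mathbf x)\,\sigma(\mathbf W\cdot\mathbf y)\big].$$

For standard Gaussian weights it is the arc-cosine kernel $J(\theta)/2\pi$, where

$$J(\theta)=\sin\theta+(\pi-\theta)\cos\theta .$$

Such expectations are stable under perturbations in $L^2$. Since $|\sigma(s+s')-\sigma(s)|\le|s'|$ and $\sigma(s)\le|s|$, the Cauchy–Schwarz inequality gives

$$\big|\mathbb E[\sigma(X+X')\sigma(Y+Y')]-\mathbb E[\sigma(X)\sigma(Y)]\big|\le\|X\|_2\|Y'\|_2+\|X'\|_2\|Y\|_2+\|X'\|_2\|Y'\|_2 . \tag{2}$$

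### 2.4 Asymptotic invariance through Gaussian approximation

The result we reprove is the following.

**Proposition 1** (Tsuchida et al., 2018b, Proposition 6). *Let $2\le l\le L-1$, and model the first row of ${}_t\overline{\mathbf W}^{(l)}$ as an infinite exchangeable sequence with $\mathbb E|W_1|^3<\infty$ and $\mathbb E|W_1W_2|<\infty$. Let $\mathbf x,\mathbf y$ be unit vectors at a fixed angle $\theta$, supported on the first $m$ coordinates. If $m^{1/4}\max_i(|x_i|+|y_i|)\to0$ and $L_{\mathbf x},L_{\mathbf y}\to0$, then $k(\mathbf x,\mathbf y)\to vJ(\theta)/2\pi$.*

The original proof starts from de Finetti's theorem in the form given by Aldous (1981). It bounds the conditional kernel by four terms and estimates three of them. The main term is evaluated using the bivariate CLT of Tsuchida et al. (2018a), two applications of a generalized dominated convergence theorem, and the Gaussian integral of Cho and Saul. Later work on exchangeable priors also proceeds through conditional independence and a CLT (Tsuchida et al., 2019).

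One could instead start from a normal approximation for finite exchangeable vectors (Hoeffding, 1951; Chatterjee, 2006; Meckes, 2007; Röllin, 2013). This moves the difficulty into the cited theorem. One must still handle the random variance of the row and an integrand that is neither bounded nor smooth.

Our proof invokes none of these results, but it borrows two ideas. Expanding $\mathbb E[\mathbf T\cdot V(\mathbf T)]$ after a small change in a sum $\mathbf T$ is the basic step of Stein's method (Stein, 1972). The closest use of transpositions that we know is Röllin (2013, Theorem 3.3). The second idea, that rotational invariance alone forces the arc-cosine formula, is from Tsuchida et al. (2018a, Proposition 1). We use an approximate, infinitesimal form of that invariance. For infinitesimal rotations in Stein's method, see Meckes and Meckes (2007).

We work under the following assumption.

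**Hypothesis 2.** *For each $m$, the vector $\mathbf W\in\mathbb R^m$ is exchangeable, with a law that may depend on $m$, and $\gamma=\sup_m\|W_1\|_3<\infty$. The deterministic unit vectors $\mathbf x,\mathbf y\in\mathbb R^m$ have a fixed angle $\theta\in[0,\pi]$, and $\max_i(|x_i|+|y_i|)\to0$.*

In the setting of Proposition 1, the first $m$ weights satisfy Hypothesis 2. In general $c$ and $v$ depend on $m$, but $|c|\le\gamma^2$ and $0\le v\le2\gamma^2$.

## 3 Exchangeability of Trained Weights

For completeness we first show why trained rows are exchangeable. This is the relabeling argument of Tsuchida et al. (2018b, §3), written with matrices.

Choose permutation matrices $P_1,\dots,P_{L-1}$ for the hidden layers, and let $P_0$ and $P_L$ be identity matrices. They act on a list of weight matrices $w=(w^{(l)})_l$ by

$$\rho w=\big(P_l\,w^{(l)}P_{l-1}^{\top}\big)_l .$$

Let $\Xi$ collect the data, the batch order and any other randomness in the optimizer. Training is a measurable map ${}_t\overline{\mathbf W}=g_t({}_0\overline{\mathbf W},\Xi)$. It is *index commuting* if $g_t(\rho w,\xi)=\rho g_t(w,\xi)$ for all $t,\rho,w,\xi$. SGD, RMSProp and Adam have this property (Appendix A).

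By *IID initialization* we mean, as usual, that the initial weights are independent of one another and of $\Xi$, and identically distributed within each layer. Then $(\rho\,{}_0\overline{\mathbf W},\Xi)$ and $({}_0\overline{\mathbf W},\Xi)$ have the same law, so

$$\rho\,{}_t\overline{\mathbf W}=g_t(\rho\,{}_0\overline{\mathbf W},\Xi)\overset d=g_t({}_0\overline{\mathbf W},\Xi)={}_t\overline{\mathbf W}.$$

Reading off layer $l$ proves the following.

**Theorem 3** (Tsuchida et al., 2018b, Theorem 5). *Let an MLP with $L\ge2$ be trained from an IID initialization by an index commuting rule. For every $t\ge0$, the matrices ${}_t\overline{\mathbf W}^{(l)}$ with $2\le l\le L-1$ are RCE, the rows of ${}_t\overline{\mathbf W}^{(1)}$ are exchangeable, and the columns of ${}_t\overline{\mathbf W}^{(L)}$ are exchangeable.*

The columns of the first matrix and the rows of the last are exchangeable at $t=0$, but in general not afterwards (Appendix B).

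## 4 Kernels of Trained MLPs

By Theorem 3, each row of ${}_t\overline{\mathbf W}^{(l)}$ with $l\ge2$ is an exchangeable vector of length $m=n^{(l-1)}$. From here on we assume Hypothesis 2 and use nothing else about the network.

### 4.1 Inputs with vanishing sums

Suppose that $L_{\mathbf x},L_{\mathbf y}\to0$.

**Reduction to the plane.** Write $\mathbf y=\mathbf x\cos\theta+\mathbf p\sin\theta$, where $\mathbf p$ is a unit vector orthogonal to $\mathbf x$ with

$$\max_i|p_i|\to0,\qquad L_{\mathbf p}=O(|L_{\mathbf x}|+|L_{\mathbf y}|). \tag{3}$$

If $\sin\theta\neq0$, solving for $\mathbf p$ gives (3). If $\sin\theta=0$, take $\lfloor m/3\rfloor$ disjoint triples of coordinates. On each triple, let $\mathbf p$ have length $\lfloor m/3\rfloor^{-1/2}$ and be orthogonal to $(1,1,1)$ and to the restriction of $\mathbf x$. Set the remaining coordinates to zero.

The points $\mathbf z_i=(x_i,p_i)\in\mathbb R^2$ satisfy

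$$\max_i|\mathbf z_i|\to0,\qquad\sum_i\mathbf z_i\to\mathbf 0,\qquad\sum_i\mathbf z_i\mathbf z_i^\top\to I. \tag{4}$$

Moreover $k(\mathbf x,\mathbf y)=\mathbb E F(\mathbf T)$, where

$$\mathbf T=\sum_iW_i\mathbf z_i,\qquad F(\mathbf u)=\sigma(u_1)\,\sigma(u_1\cos\theta+u_2\sin\theta).$$

We now evaluate $\mathbb EF(\mathbf T)$ for any deterministic points satisfying (4). By (1),

$$\mathbb E|\mathbf T|^2=v\sum_i|\mathbf z_i|^2+c\,\Big|\sum_i\mathbf z_i\Big|^2=2v+o(1). \tag{5}$$

We may assume that $\mathbf z_{m-1}=\mathbf z_m=\mathbf 0$. Replacing these two points by zero preserves (4) and changes $\mathbf T$ by $o(1)$ in $L^2$. By (2) and (5), it changes $\mathbb EF(\mathbf T)$ by $o(1)$.

**Splitting the integrand.** In polar coordinates $F=r^2h(\phi)$, where $h(\phi)=\sigma(\cos\phi)\sigma(\cos(\phi-\theta))\in[0,1]$. The average of $h$ is

$$\kappa=\frac1{2\pi}\int_{\theta-\pi/2}^{\pi/2}\frac{\cos\theta+\cos(2\phi-\theta)}2\,d\phi=\frac{J(\theta)}{4\pi}.$$

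Fix $\varepsilon>0$. The function $h-\kappa$ is continuous with average zero, so it is uniformly within $\varepsilon$ of a trigonometric polynomial without constant term. Such a polynomial is the derivative $H'$ of a trigonometric polynomial $H$. Take a smooth cutoff $\chi(r)\in[0,1]$ that vanishes near $0$ and equals $1$ for $r^2\ge\varepsilon$. Define

$$G=\chi(r)\,r^2H(\phi),\qquad V=(\partial_2G,\,-\partial_1G).$$

The Jacobian matrix $V'$ has trace zero everywhere. Also $\mathbf u\cdot V(\mathbf u)=\partial_\phi G=\chi r^2H'$, so

$$\big|F(\mathbf u)-\kappa|\mathbf u|^2-\mathbf u\cdot V(\mathbf u)\big|\le(1-\chi)r^2|h-\kappa|+\chi r^2|h-\kappa-H'|\le\varepsilon(1+|\mathbf u|^2). \tag{6}$$

The function $G$ is smooth, vanishes near the origin, and is homogeneous of degree two outside a disc. Its second and third derivatives are therefore bounded. Hence there is a constant $K$, independent of $m$, such that

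$$|V(\mathbf u)|\le K|\mathbf u|,\qquad|V'(\mathbf u)|\le K,\qquad|V(\mathbf u+\mathbf d)-V(\mathbf u)-V'(\mathbf u)\mathbf d|\le K|\mathbf d|^2. \tag{7}$$

**Two transpositions.** The weights $A=W_{m-1}$ and $B=W_m$ do not appear in $\mathbf T$. Fix $i\le m-2$. Exchange $W_i$ with $A$, and then expand by (7):

$$\begin{aligned}
\mathbb E\big[(W_i-B)V(\mathbf T)\big]&=\mathbb E\big[(A-B)\,V\big(\mathbf T+(A-W_i)\mathbf z_i\big)\big]\\
&=\mathbb E\big[(A-B)V(\mathbf T)\big]-\mathbb E\big[(A-B)W_iV'(\mathbf T)\big]\mathbf z_i+M\mathbf z_i+\mathbf r_i .
\end{aligned} \tag{8}$$

Here $M=\mathbb E[(A-B)A\,V'(\mathbf T)]$, and Hölder's inequality gives

$$|\mathbf r_i|\le K\|A-B\|_3\|A-W_i\|_3^2\,|\mathbf z_i|^2\le8K\gamma^3|\mathbf z_i|^2 .$$

Now exchange $A$ with $B$. This fixes $\mathbf T$ and $W_i$ and reverses the sign of $A-B$, so the first two terms in the last line of (8) vanish. The matrix $M$ does not depend on $i$, has norm at most $2K\gamma^2$, and has trace zero. Taking the inner product of (8) with $\mathbf z_i$ and summing over $i\le m-2$, we obtain

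$$\mathbb E[\mathbf T\cdot V(\mathbf T)]=\mathbb E[BV(\mathbf T)]\cdot\sum_i\mathbf z_i+\operatorname{tr}\Big(M\Big(\sum_i\mathbf z_i\mathbf z_i^\top-I\Big)\Big)+O\Big(\sum_i|\mathbf z_i|^3\Big). \tag{9}$$

The vector $\mathbb E[BV(\mathbf T)]$ is bounded, by (5) and (7). Also $\sum_i|\mathbf z_i|^3\le(2+o(1))\max_i|\mathbf z_i|$. By (4), all three terms in (9) tend to zero.

Taking expectations in (6) and using (5), we conclude that

$$\limsup_{m\to\infty}\big|\mathbb EF(\mathbf T)-2\kappa v\big|\le\varepsilon(1+4\gamma^2).$$

Since $\varepsilon$ was arbitrary,

$$\mathbb EF(\mathbf T)=\frac v{2\pi}J(\theta)+o(1)\qquad\text{whenever (4) holds.} \tag{10}$$

We have proved the following.

**Proposition 4.** *Suppose that Hypothesis 2 holds and $L_{\mathbf x},L_{\mathbf y}\to0$. Then*

$$k(\mathbf x,\mathbf y)=\frac{\mathbb E[W_1^2]-\mathbb E[W_1W_2]}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big)+o(1).$$

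*In particular, Proposition 1 holds.*

The case $\theta=0$ shows that $k(\mathbf x,\mathbf x)$ and $k(\mathbf y,\mathbf y)$ are both $v/2+o(1)$. If $v$ stays away from zero, the normalized kernel $k(\mathbf x,\mathbf y)/\sqrt{k(\mathbf x,\mathbf x)k(\mathbf y,\mathbf y)}$ therefore tends to $J(\theta)/\pi$, whatever the training iteration.

### 4.2 Inputs with non-zero sums

Tsuchida et al. (2018b, §4.1) also bound the error when the sums have finite non-zero limits. That bound follows from (10) by centering.

Assume only that $L_{\mathbf x},L_{\mathbf y}=o(\sqrt m)$. Choose $\mathbf p$ as in (3), and put

$$\boldsymbol\ell=(L_{\mathbf x},L_{\mathbf p}),\qquad\mathbf z_i=(x_i,p_i)-\boldsymbol\ell/m .$$

These points sum to zero, and $\sum_i\mathbf z_i\mathbf z_i^\top=I-\boldsymbol\ell\boldsymbol\ell^\top/m$. Since $|\boldsymbol\ell|=o(\sqrt m)$, they satisfy (4). With $U=m^{-1}\sum_iW_i$, equation (10) reads

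$$\mathbb E[\sigma(X)\sigma(Y)]=\frac v{2\pi}J(\theta)+o(1),\qquad X=\mathbf W\cdot\mathbf x-L_{\mathbf x}U,\quad Y=\mathbf W\cdot\mathbf y-L_{\mathbf y}U .$$

By (1), $\|X\|_2$ and $\|Y\|_2$ are at most $\sqrt v$, and $\|U\|_2^2=c+v/m$. Apply (2) with $X'=L_{\mathbf x}U$ and $Y'=L_{\mathbf y}U$. The contributions of $v/m$ are $o(1)$, which leaves the following.

**Proposition 5.** *Suppose that Hypothesis 2 holds and $L_{\mathbf x},L_{\mathbf y}=o(\sqrt m)$. With $c_+=\max(c,0)$,*

$$\Big|k(\mathbf x,\mathbf y)-\frac v{2\pi}J(\theta)\Big|\le\big(|L_{\mathbf x}|+|L_{\mathbf y}|\big)\sqrt{v\,c_+}+|L_{\mathbf x}L_{\mathbf y}|\,c_++o(1).$$

For an infinite exchangeable row, no condition on the sums is needed. They are at most $\sqrt m$ in absolute value, so we may pad the inputs with zeros and apply Proposition 5 at row length $m^2$. In particular, $c=0$ then gives the arc-cosine limit for arbitrary sums. This includes centered IID weights.

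## 5 Discussion and Conclusion

We derived kernel invariance directly from the definition of exchangeability. The only tools were Taylor's theorem, Hölder's inequality and uniform approximation of a continuous periodic function.

The saving comes from the trace in (9). A Gaussian approximation has to identify the variance of the row, and for exchangeable weights that variance is random. The original proof freezes it by conditioning through de Finetti's theorem. In (9) it enters only through the scalar $(A-B)A$, which multiplies a traceless matrix, so its distribution is irrelevant. No convergence theorem for integrals is needed either, because the error in (6) is controlled by the second moment (5).

The argument also gives somewhat more than Proposition 1. The factor $m^{1/4}$ disappears from the condition on the inputs. The row need not extend to an infinite exchangeable sequence, which matters because Theorem 3 supplies only finite exchangeability, with a law that depends on the width. For weights of size $m^{-1/2}$, the results should be applied to $\sqrt m\,\mathbf W$, which has the same normalized kernel.

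As in the original result, the moment bound on the trained weights is an assumption, the inputs to the layer are deterministic, and the kernel is an expectation over training runs. We make no claim about the average over the neurons of a single network, which Tsuchida et al. (2018b, §4.2) treat through a separate ergodic hypothesis.

## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis* 11, 581–598.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability* 34, 2061–2076.

Cho, Y. and Saul, L. K. (2009). Kernel methods for deep learning. *Advances in Neural Information Processing Systems* 22.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22, 558–566.

Meckes, E. (2007). Two multivariate central limit theorems. arXiv:0706.0844.

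Meckes, E. S. and Meckes, M. W. (2007). The central limit problem for random vectors with symmetries. *Journal of Theoretical Probability* 20. arXiv:math/0505618.

Röllin, A. (2013). Stein's method in high dimensions with applications. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49. arXiv:1101.4454.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. II, 583–602.

Tsuchida, R., Roosta-Khorasani, F. and Gallagher, M. (2018a). Invariance of weight distributions in rectified MLPs. *International Conference on Machine Learning*. arXiv:1711.09090.

Tsuchida, R., Roosta, F. and Gallagher, M. (2018b). Exchangeability and kernel invariance in trained MLPs. arXiv:1810.08351. Conference version in *IJCAI 2019*, 3592–3598. Our citations refer to the arXiv version.

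Tsuchida, R., Roosta, F. and Gallagher, M. (2019). Richer priors for infinitely wide multi-layer perceptrons. arXiv:1911.12927.

## Supplementary Material

### A Standard optimizers are index commuting

For an input $\mathbf a^{(0)}$, backpropagation computes

$$\mathbf s^{(l)}=w^{(l)}\mathbf a^{(l-1)},\qquad\mathbf a^{(l)}=\sigma(\mathbf s^{(l)}),\qquad\boldsymbol\delta^{(l)}=\sigma'(\mathbf s^{(l)})\odot(w^{(l+1)})^\top\boldsymbol\delta^{(l+1)}\quad(l<L).$$

Here $\odot$ is the entrywise product, $\sigma'(0)$ is any fixed number, and $\boldsymbol\delta^{(L)}$ depends only on $\mathbf s^{(L)}$ and the target. The gradient in layer $l$ is $\boldsymbol\delta^{(l)}(\mathbf a^{(l-1)})^\top$.

Replace $w$ by $\rho w$. By forward and then backward induction, each of $\mathbf s^{(l)}$, $\mathbf a^{(l)}$ and $\boldsymbol\delta^{(l)}$ is multiplied by $P_l$. The list of gradients is therefore transformed by $\rho$. SGD, RMSProp and Adam average gradients over a batch. They then apply one formula to every entry of the weights, the gradients and accumulators initialized to a constant. These operations commute with $\rho$, and by induction on $t$ so does $g_t$.

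### B The outer layers need not be RCE

Let $L\ge2$ and $n^{(0)},n^{(L)}\ge2$, and draw the initial weights independently and uniformly from $[1,2]$. Take one gradient step of positive size on the loss $\frac12|\mathbf a^{(L)}+\mathbf e_1|^2$ with input $\mathbf e_1$. Every $\mathbf s^{(l)}$ and $\boldsymbol\delta^{(l)}$ has positive entries.

In the first layer the gradient is $\boldsymbol\delta^{(1)}\mathbf e_1^\top$. The first column strictly decreases and the second does not move. Their means then differ, so the columns are not exchangeable.

In the last layer the $(1,1)$ and $(2,1)$ entries of the gradient are $(a^{(L)}_1+1)a^{(L-1)}_1$ and $a^{(L)}_2a^{(L-1)}_1$. Their means differ by $\mathbb E\,a^{(L-1)}_1>0$, so the rows are not exchangeable after the step.
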